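# HOW OFTEN MUST UNALIGNED FEEDBACK BE FUSED? A FOURTH-POWER LAW FOR BEST ARM IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner receives reward and dueling feedback governed by different parameters and seeks an arm that is ε-optimal under both. We ask how its worst-case sample complexity depends on the number $r$ of times it may switch between the two modalities. We determine this dependence for an explicit family of $d$-dimensional linear arm sets. With gaps at most 1, constant confidence and $\varepsilon\le c\,d^{-2/9}$, the minimax sample complexity is
$$\big(d+d^{13/9}/r^4\big)\,\varepsilon^{-2}$$
for every $r\ge1$, up to factors polylogarithmic in $d/\varepsilon$. The lower bound allows unlimited adaptivity between switches and holds even when the modalities share an optimal arm. On these sets, for inverse-polynomial ε, fusion therefore saves a polynomial factor, and obtaining the full saving takes about $d^{1/9}$ switches. The same law holds for ordinary ε-best arm identification with $r$ batches, so a linear bandit can require polynomially many batches to attain its minimax rate.

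## 1 INTRODUCTION

A system that selects among candidate responses may collect ratings from one source and pairwise preferences from another, and the two sources need not agree. The system can consult them one after the other, or it can go back and forth, letting each answer shape its next questions to the other source. Every hand-over takes time, so it matters how much is gained by making more of them.

Anonymous (2027) models this situation as a linear bandit with separate reward and dueling parameters. That paper proposes a phased elimination algorithm, WIT-BOTELIM, and argues that one modality can simplify the problem faced by the other even without a shared parameter. Its experiments show average savings of about 3% and 24%, depending on the objective, over running the modalities independently. Its bounds do not determine how large the saving can be.

This leaves two questions. Can fusion reduce the *worst-case* cost of best arm identification (BAI) when the parameters are unrelated? If so, are logarithmically many phases enough to obtain the reduction? We show that the saving can be polynomial in the dimension while logarithmically many phases obtain almost none of it.

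**Main contributions.** We study arms whose features are pairwise interactions along the edges of a graph, with all gaps at most 1.

First, we prove a lower bound for algorithms that switch modality at most $r$ times (Theorem 1). It applies to every graph containing a certain layered subgraph, when $\varepsilon\le c/r^2$. Its core is a limit on how fast noisy measurements can follow a vector through a chain of random rotations.

Secondly, we design SURVEY-RELAY, which works on every graph and with every switch budget (Theorem 3). On the layered graph, the two bounds match up to logarithms for all $r$ at once (Corollary 4). The cost falls like $r^{-4}$ until it reaches $d/\varepsilon^2$.

Furthermore, the same trade-off governs batched BAI with a single reward modality on that graph (Corollary 5). For the standard set of rank-one arms, we show that polynomially many batches are necessary at small ε, although we do not determine the exponent there.

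### 1.1 LITERATURE REVIEW

**Fused bandits.** Wang et al. (2025) and Zeng et al. (2026) combine rewards and duels under alignment assumptions. The unaligned model and the fused gap are due to Anonymous (2027), whose lower bound is instance-dependent and does not involve the amount of interaction.

**Adaptivity in linear bandits.** Standard elimination methods use logarithmically many phases (Fiez et al., 2019; Katz-Samuels et al., 2020). Even fewer batches suffice for worst-case optimal unstructured identification (Agarwal et al., 2017), and for regret that is near-optimal in the worst case over arm sets (Ruan et al., 2021). The closest work is Maiti et al. (2026). They characterize non-adaptive ε-BAI and construct an arm set on which adaptivity saves a polynomial factor. Meisami (2026) compares adaptive and non-adaptive value estimation. We know of no earlier minimax lower bound requiring polynomially many batches on a fixed linear arm set.

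**Eigenvector problems.** Huang et al. (2021) apply the noisy power method to quadratic bandits. Simchowitz et al. (2018) prove lower bounds for exact matrix–vector queries. Kacham & Woodruff (2023) prove a nearly logarithmic round lower bound for matrix recovery from general linear measurements. Our learner may spread weak measurements over a whole matrix and adapt without limit between switches, so a different argument is needed.

**Borrowed techniques.** Our hard instance combines pointer chasing (Nisan & Wigderson, 1993), the Feynman–Kitaev history state (Kitaev et al., 2002), and the odd–even splitting of a chain between two parties (Arjevani & Shamir, 2015). Its analysis uses covariance reduction by extra observations, in the spirit of Eldan (2020), and the matrix Carleson embedding theorem (Katz, 1997; Nazarov et al., 2002). The algorithm draws on statistical preconditioning (Zhang & Xiao, 2015), power iteration with momentum (Xu et al., 2018), and the energy analysis of saddle escape (Jin et al., 2018).

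## 2 PROBLEM FORMULATION

Let $G$ be a graph on $[v]$, $v\ge3$, with edge set $E$. Write $N[i]$ for the set consisting of $i$ and its neighbors, and let $k:=\max_i|N[i]|$. An arm is a unit vector $x\in\mathbb R^v$. Its features are the products $x_ix_j$ with $i=j$ or $ij\in E$, so the feature dimension is $d=v+|E|$. Finite arm sets are covered by Remark 6.

The parameter of modality $m\in\{R,D\}$ is a symmetric matrix $\Theta_m$ supported on the diagonal and on $E$. The mean $x^\top\Theta_mx$ is linear in the features. A reward query at $x$ returns $x^\top\Theta_Rx$ plus independent $\mathcal N(0,1)$ noise. In a dueling query, $x$ beats $x'$ with probability $\mu(x^\top\Theta_Dx-x'^\top\Theta_Dx')$, where $\mu(z)=1/(1+e^{-z})$. Define
$$\Delta_m(x):=\lambda_{\max}(\Theta_m)-x^\top\Theta_mx,\qquad \Delta(x):=\max_m\Delta_m(x),\qquad \Delta^\star:=\min_x\Delta(x).$$
An instance is *admissible* if $\Delta(x)\le1$ for all $x$.

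A *switch* occurs when two consecutive queries use different modalities. Algorithms may otherwise be randomized and fully adaptive, including in when they switch. Let $N_r(G,\varepsilon)$ be the least $N$ for which some algorithm satisfies both of the following:

1. It makes at most $N$ queries and $r$ switches on every run.
2. On every admissible instance with $\Delta^\star\le\varepsilon/2$, it returns $\widehat x$ with $\Delta(\widehat x)<\varepsilon$ with probability at least $0.9$.

Exploring the two modalities independently and combining the results at the end needs only one switch.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

### 2.1 LOWER BOUND

The *layered graph* $G_{n,L}$ has $L$ layers of $n$ vertices, with all edges between consecutive layers. One further vertex, the *hub*, is adjacent to the first vertex of each layer. For $2\le L\le n$, it has $k\asymp n$ and $d\asymp vk\asymp Ln^2$.

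**Theorem 1 (Lower bound with limited switching).** *Let $r\ge1$.*

*(a) If $126r\le L\le n$, $\varepsilon\le c/r^2$, and $G$ contains $G_{n,L}$, then*
$$N_r(G,\varepsilon)\ge\frac{c\,Ln^3}{r^4\varepsilon^2\log^5n}.$$

*(b) If $|E|\ge80$ and $\varepsilon\le1/8$, then $N_r(G,\varepsilon)\ge c|E|/\varepsilon^2$.*

*Both bounds hold on instances with $\Delta^\star=0$. They remain valid if $\Theta_D$ can also be queried for rewards, and if success requires only $\Delta_R(\widehat x)+\Delta_D(\widehat x)<2\varepsilon$.*

In part (a), consecutive layers are linked by unknown rotations. The reward modality sees the odd links and the dueling modality sees the even links. A jointly good arm must carry a vector through chains of $\ell\asymp r$ links. Enforcing this at accuracy ε takes a signal of size $\eta\asymp\varepsilon\ell^2$.

We show that each switch advances the learner by only a constant number of links on average. Every further link costs about $n^3/\eta^2$ queries, which is the price of learning a whole rotation. Squaring $\eta$ produces the fourth power. The proof is in Appendix B.

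## 3 SURVEY-RELAY: TRADING SWITCHES FOR SAMPLES

SURVEY-RELAY returns an arm within $\gamma$ of the best fused gap. It first estimates both matrices to a coarse accuracy $\eta$. It then passes a vector back and forth between the modalities, using the coarse estimates as a preconditioner. The relay takes about $\sqrt{\eta/\gamma}$ steps, so a larger switch budget permits a cheaper survey.

Subtracting a multiple of the identity from $\Theta_m$ changes no gap. In this section and Appendix C, we therefore normalize $(\Theta_m)_{11}=0$, which gives $\|\Theta_m\|\le1$.

**Algorithm 1: SURVEY-RELAY**

**Require:** $G,\gamma,\delta,r$. Set $\Lambda=\log(ev/(\gamma\delta))$ and $\beta=\gamma/100$, and let $C_0$ be a large constant.

1. If $r\le C_0\Lambda^3$, set $\eta=\gamma/4$. Otherwise set $\eta=\gamma\min\{(r/(C_0\Lambda^3))^2,\sqrt k\}$.
2. **Survey.** Estimate all entries, obtaining symmetric $\widehat\Theta_m$ with $\|\widehat\Theta_m-\Theta_m\|\le\eta$. If $r\le C_0\Lambda^3$, return a minimizer of the plug-in fused gap.
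3. **Relay.** For a weight $w$, find a near-top eigenvector $x_w$ of $w\Theta_R+(1-w)\Theta_D$ by bisecting on a level $\lambda$, testing each level with ESCAPE. Do this for $w=0$ and $w=1$. Then bisect on $w$, using the estimated sign of $\Delta_R(x_w)-\Delta_D(x_w)$.
4. **Merge.** Estimate both quadratic forms on a three-dimensional subspace containing the vectors at the two final endpoints. Return its unit vector of smallest estimated fused gap.

Appendix C specifies the sample sizes and the bisections.

### 3.1 THE ESCAPE ROUTINE

Fix $w\in[0,1]$. Let $H=w\Theta_R+(1-w)\Theta_D$, and let $\widehat H$ be its survey estimate. For a level $\lambda\ge\lambda_{\max}(\widehat H)-2\eta$, define
$$K:=(\lambda+3\eta)I-\widehat H,\qquad T:=\big\lceil C\Lambda\sqrt{\eta/\gamma}\big\rceil,\qquad\sigma^2:=\frac{c\beta\eta}{Tv}.$$
ESCAPE starts from $y_0=y_1=0$ and, for $t=1,\dots,T$, sets
$$y_{t+1}=2y_t-y_{t-1}+K^{-1}\big(Hy_t+\zeta_t-\lambda y_t+g_t\big).\tag{1}$$
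Here $Hy_t+\zeta_t$ is a fresh estimate of $Hy_t$, obtained by visiting each modality once. Given the past, its error has mean zero and covariance at most $10^{-4}\sigma^2I$. The algorithm adds independent noise $g_t\sim\mathcal N(0,\sigma^2I)$.

At the first $t$ with $|y_{t+1}|>1$, ESCAPE returns the unit vector in the direction of $y_{t+1}+y_t$. If there is no such $t$, it returns nothing.

**Lemma 2 (Escape guarantee).** *Suppose the instance is admissible, $\gamma\le1$, and $\gamma\le\eta\le\gamma\sqrt k$. Then ESCAPE uses $O(vk\Lambda^2/\gamma^2)$ queries in expectation. If also $\|\widehat H-H\|\le\eta$ and $\lambda\le\lambda_{\max}(H)-\beta$, then with probability at least $3/4$ it returns $x$ with $x^\top Hx\ge\lambda-\beta$.*

Recursion (1) is a frictionless oscillator. An eigenvalue of $H$ above $\lambda$ makes it unstable, so it leaves the unit ball quickly. Its energy is nearly conserved, so it can leave only in a direction of high value.

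### 3.2 UPPER BOUND OF SURVEY-RELAY

**Theorem 3 (Correctness and sample complexity).** *Let $G$ be any graph with $v\ge3$ vertices, $r\ge1$, and $\gamma,\delta\in(0,1)$. On every admissible instance, SURVEY-RELAY returns $\widehat x$ with $\Delta(\widehat x)\le\Delta^\star+\gamma$ with probability at least $1-\delta$. It makes at most $r$ switches and at most*
$$\frac{C\,vk}{\gamma^2}\Big(\Lambda^5+\frac{k\Lambda^{13}}{r^4}\Big)$$
*queries.*

The theorem assumes no relation between the two parameters and no knowledge of their optimal values.

## 4 THE TRADE-OFF AND ITS CONSEQUENCES

In this section, tildes hide factors polylogarithmic in $d/\varepsilon$.

**Corollary 4 (Fourth-power law).** *Let $G=G_{n,L}$ with $n$ sufficiently large and $L=\lceil126n^{1/4}\rceil$. For $\varepsilon\le c\,d^{-2/9}$ and every $r\ge1$,*
$$N_r(G,\varepsilon)=\widetilde\Theta\Big(\frac{d+d^{13/9}/r^4}{\varepsilon^2}\Big).$$

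*Proof.* Here $d\asymp vk\asymp n^{9/4}$ and $vk^2\asymp Ln^3\asymp d^{13/9}$. The upper bound is Theorem 3 with $\gamma=\varepsilon/4$ and $\delta=0.1$. For $r\le n^{1/4}$, both parts of Theorem 1 apply. For larger $r$, we have $d^{13/9}/r^4=O(d)$, and part (b) suffices. □

**Comparison with phased elimination.** Take ε inverse-polynomial in $d$. On this arm set, fusion saves a factor $\widetilde\Theta(d^{4/9})$ over independent exploration. Reaching the optimal rate up to logarithms takes $\widetilde\Theta(d^{1/9})$ switches. A method that uses $O(\log(1/\varepsilon))$ phases with one batch per modality, as WIT-BOTELIM does at margin $\varepsilon/2$, needs $\widetilde\Omega(d^{13/9}/\varepsilon^2)$ queries. No choice of design or elimination rule avoids this.

**Corollary 5 (Batched BAI with one modality).** *Consider ε-BAI with Gaussian rewards only, gaps at most 1, success probability $0.9$, and $r$ batches, each fixed before its outcomes are seen.*

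*(a) For the graph and the range of ε in Corollary 4, the minimax sample complexity is $\widetilde\Theta((d+d^{13/9}/r^4)/\varepsilon^2)$.*

*(b) For the rank-one arms $\{xx^\top:|x|=1\}$, with $d$ sufficiently large and $\varepsilon\le c\,d^{-1/6}$, it lies between $\widetilde\Omega((d+d^{3/2}/r^6)/\varepsilon^2)$ and $\widetilde O((d+d^{3/2}/r^4)/\varepsilon^2)$.*

*Proof.* A reward query to $(\Theta_R+\Theta_D)/2$ can be simulated by averaging one reward query to each matrix and adding noise. Serving the batches in the order $RD,DR,RD,\dots$ takes $r$ switches. An arm with gap below ε for the average satisfies $\Delta_R+\Delta_D<2\varepsilon$, so Theorem 1 applies.

In (b), $G$ is complete and $d\asymp v^2$. For $r\le v^{1/6}$, use $L=126r$ and $n=\lfloor(v-1)/L\rfloor$. For larger $r$, Theorem 1(b) suffices.

For the upper bounds, run Algorithm 1 with the single weight $w=1$. With reward feedback, the survey, each step of (1), and each round of value estimates is one batch. □

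**Remark 6 (Finite arm sets).** The same bounds hold, up to constants, when the sphere is replaced by a fine finite net. Rounding to a net of mesh $\varrho$ changes each mean by at most $2\varrho$, and the law of an $N$-query transcript by $O(\varrho\sqrt N)$ in total variation. For the upper bounds, it suffices to take $\varrho\le c\min\{\gamma,\delta/\sqrt N\}$. For the lower bounds, take $\varrho\le\varepsilon/4$ and apply Theorem 1 with $2\varepsilon$.

## 5 CONCLUSION

Unaligned modalities can help each other by a polynomial factor in the worst case. On the layered arm sets, the saving grows as the fourth power of the number of switches until the cost reaches $d/\varepsilon^2$, up to logarithms. The same law shows that a logarithmic number of batches is not always enough for minimax identification in linear bandits.

## A DISCUSSION ON FURTHER WORK

Our results are minimax statements about particular arm sets, and other geometries may have other trade-offs. For the complete graph, the exponent of $r$ remains between 4 and 6. We expect 4, but our proof needs independent links, and those occupy only about a $1/r$ fraction of that graph. It also remains to determine the largest number of switches that a $d$-dimensional arm set can require.

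## B PROOFS OF LOWER BOUND

### B.1 Link Experiments

In a *link experiment*, the unknowns are finitely many independent Haar-distributed matrices in $SO(n)$, $n\ge3$. We call them links and label each one odd or even.

A measurement selects one link $O$ and a matrix $Z$, using the past and independent randomness. It returns $\langle Z,O\rangle+\xi$ with fresh $\xi\sim\mathcal N(0,1)$. Its *energy* is $\|Z\|_F^2$. The likelihood factorizes over links, so the links remain independent given the data.

The experiment has $s$ *stages* if it makes a bounded number of measurements in $s$ consecutive groups, possibly empty, that alternately measure only odd and only even links.

**Proposition 7 (Speed limit).** *Let $O_1,\dots,O_\ell$, with $\ell\le n$, be distinct links of an $s$-stage experiment, where $O_j$ has the parity of $j$. Let $z_j=O_j\cdots O_1e_1$, and let $\mathcal E$ be the expected energy spent on these links. Then*
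$$\sum_{j=1}^\ell\mathbb E\,\big|\mathbb E[z_j\mid\mathrm{data}]\big|^2\le2s+\frac{C\mathcal E\log^5n}{n^3}.$$

We first prove two lemmas. The first is an inequality of van Trees type.

**Lemma 8 (Cost of learning a rotation).** *Suppose an almost surely finite sequence of measurements spends expected energy $\mathcal E<\infty$ on a link $O$. Let $M=\mathbb E[O\mid\mathrm{data}]$ and $\phi(M)=\operatorname{tr}[M^\top M(I-M^\top M)^{-1}]$. Then $\mathbb E\phi(M)\le9\mathcal E/n^2$.*

*Proof.* Let $(Z_t,Y_t)$ be the measurements of $O$, and set $\Xi=\sum_t(Y_t-\langle Z_t,O\rangle)Z_t$. Orthogonality of martingale increments gives $\mathbb E\|\Xi\|_F^2=\mathcal E$.

Write $\mathbb E'$ for posterior expectation. The posterior has a smooth positive density with respect to Haar measure, so $\|M\|<1$. For antisymmetric $A$, its logarithmic derivative along $O\mapsto e^{tA}O$ is $\langle\Xi,AO\rangle$.

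Let $A$ range over an orthonormal basis of the antisymmetric matrices, so that $\sum_AA^2=-\frac{n-1}2I$. Put $W=M(I-M^\top M)^{-1}$. Integrate the function $O\mapsto\langle W,A(O-M)\rangle$ by parts in direction $A$, and sum over $A$. This gives
$$\frac{n-1}2\langle W,M\rangle=\mathbb E'\sum_A\langle W(O-M)^\top,A\rangle\langle\Xi O^\top,A\rangle\le\Big(\mathbb E'\|W(O-M)^\top\|_F^2\;\mathbb E'\|\Xi\|_F^2\Big)^{1/2}.$$
Since $\mathbb E'(O-M)^\top(O-M)=I-M^\top M$, both $\langle W,M\rangle$ and $\mathbb E'\|W(O-M)^\top\|_F^2$ equal $\phi(M)$. Hence $\phi(M)\le4\mathbb E'\|\Xi\|_F^2/(n-1)^2$. Take expectations and use $n\ge3$. □

The second lemma is the matrix Carleson embedding theorem (Katz, 1997; Nazarov et al., 2002). We need it for general filtrations, so we include a proof. The perturbed Bellman function comes from that literature; see also Culiuc & Treil (2019).

**Lemma 9 (Carleson embedding).** *Let $A_0,\dots,A_{T-1}$ be adapted positive semidefinite $b\times b$ matrices with $R_t:=\mathbb E[\sum_{t'\ge t}A_{t'}\mid\mathcal F_t]\preceq I$ for all $t$. Every square-integrable martingale $(w_t)$ in $\mathbb R^b$ satisfies*
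$$\sum_{t<T}\mathbb E\langle w_t,A_tw_t\rangle\le C\log^2(2b)\,\mathbb E|w_T|^2.$$

*Proof.* Let $F=\mathbb E|w_T|^2$. For real $a$, put $\Psi_t=\langle w_t,(I+a^2R_t)^{-1}w_t\rangle$. The map $(w,X)\mapsto\langle w,X^{-1}w\rangle$ is jointly convex, so
$$\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\ge\langle w_t,(I+a^2R_t-a^2A_t)^{-1}w_t\rangle\ge\Psi_t+a^2\big|A_t^{1/2}(I+a^2R_t)^{-1}w_t\big|^2.$$
Let $f(a)=(aA_t^{1/2}(I+a^2R_t)^{-1}w_t)_{t<T}$, viewed in the Hilbert space with squared norm $\sum_t\mathbb E|\cdot|^2$. Summing the last display gives $\|f(a)\|^2\le F$.

For $|a|<1$, expand $f(a)=\sum_{i\ge0}(-1)^ia^{2i+1}f_i$, where $f_i=(A_t^{1/2}R_t^iw_t)_t$. Summation by parts, $\operatorname{tr}R_t\le b$, and Doob's inequality give
$$\|f_i\|^2\le\sum_t\mathbb E\Big[\operatorname{tr}(A_t)\max_{t'\le t}|w_{t'}|^2\Big]\le b\,\mathbb E\max_t|w_t|^2\le4bF.$$
Keep the first $i_0=\lceil\log_2(2b)\rceil$ terms of the series. The resulting polynomial has degree below $2i_0$ and norm at most $2\sqrt F$ on $[-1/2,1/2]$. Its derivative at zero is $f_0$. Bernstein's polynomial inequality, applied to its inner product with each unit vector, yields $\|f_0\|\le8i_0\sqrt F$. This is the claim. □

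### B.2 Proof of Proposition 7

We may assume $\mathcal E<\infty$. Pad each stage with measurements $Z=0$ so that the stage boundaries and the number of steps $T$ are deterministic. Let $\mathcal E_j$ be the expected energy spent on $O_j$.

**Step 1: keep the posterior covariances small.** Regard $O_j$ as a vector in $\mathbb R^{n^2}$. Its prior mean is zero and its prior covariance is $I/n$.

After each measurement of $O_j$, we insert *extra* measurements of the same link. While its posterior covariance has top eigenvalue $\lambda>6/n$, we measure $\sqrt{n/6}\,U$, where $U$ is a unit top eigenvector. The original experiment ignores these outcomes. By Jensen's inequality, adding them to the data can only increase the quantity we must bound.

Let $M_j$ denote the current posterior mean. By comparison with the best linear predictor of $\langle U,O_j\rangle$, an extra measurement increases $\|M_j\|_F^2$ in conditional expectation by at least
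$$\frac{(n/6)\lambda^2}{1+(n/6)\lambda}\ge\frac3n.$$
The process $\|M_j\|_F^2$ is a submartingale bounded by $n$. Hence the expected number $P_j$ of extra measurements is finite. Lemma 8 and $\|M\|_F^2\le\phi(M)$ then give, at the end of the experiment,
$$\frac{3P_j}n\le\mathbb E\phi(M_j)\le\frac9{n^2}\Big(\mathcal E_j+\frac{nP_j}6\Big).$$
It follows that $nP_j/6\le\mathcal E_j$.

Let $\mathcal F_t$ contain the internal randomness and the first $t$ steps, with their extra measurements. Set $M_j(t)=\mathbb E[O_j\mid\mathcal F_t]$. We have shown that
$$\operatorname{Cov}(O_j\mid\mathcal F_t)\preceq\frac6nI\quad\text{for all }t,\qquad\mathbb E\phi(M_j(T))\le\frac{18\mathcal E_j}{n^2}.\tag{2}$$

**Step 2: separate two kinds of progress.** By conditional independence,
$$u_q(t):=\mathbb E[z_q\mid\mathcal F_t]=M_q(t)\cdots M_1(t)e_1,\qquad u_0:=e_1.$$
Put $S_{j,q}=M_q\cdots M_{j+1}$, with $S_{j,j}=I$, and $dM_j(t)=M_j(t+1)-M_j(t)$. At most one link changes in each step, and $u_q(0)=0$ for $q\ge1$. Therefore
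$$\sum_{q=1}^\ell\mathbb E|u_q(T)|^2=\sum_{1\le j\le q\le\ell}\ \sum_{t<T}\mathbb E\big|S_{j,q}(t)\,dM_j(t)\,u_{j-1}(t)\big|^2=:\mathsf D+\mathsf J.$$
The *direct* part $\mathsf D$ collects the terms with $q=j$. The *jump* part $\mathsf J$ collects those with $q>j$, where new information passes through links measured earlier.

**Step 3: bound the jumps by the energy.** Fix $j<q$. By (2), the matrices $A_t=\frac n6\operatorname{Cov}(dM_j(t)\mid\mathcal F_t)$ satisfy the hypothesis of Lemma 9 with $b=n^2$.

For $i\in[n]$, let $w_t=S_{j,q}(t)^\top e_i\,u_{j-1}(t)^\top$. By conditional independence, $w_t$ is the conditional expectation of $(O_q\cdots O_{j+1})^\top e_iz_{j-1}^\top$, where $z_0=e_1$. It is therefore a martingale. Moreover, $\langle w_t,dM_j(t)\rangle$ is the $i$th coordinate of $S_{j,q}(t)\,dM_j(t)\,u_{j-1}(t)$. Apply Lemma 9, sum over $i$, and use $|u_{j-1}|\le1$. This gives
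$$\mathsf J\le\frac{C\log^2n}n\sum_{j<q}\mathbb E\|S_{j,q}(T)\|_F^2.$$

Let $h=q-j$. Hölder's inequality for Schatten norms, the AM–GM inequality, and $ha^h\le a/(1-a)$ for $a\in[0,1)$ give
$$\|S_{j,q}\|_F^2\le\prod_{i=j+1}^q\Big(\operatorname{tr}\big[(M_i^\top M_i)^h\big]\Big)^{1/h}\le\frac1{h^2}\sum_{i=j+1}^q\phi(M_i).$$
Each index $i$ belongs to at most $h$ intervals of length $h$. Summing over $h\le\ell\le n$ and using (2),
$$\mathsf J\le C\mathcal E\log^3n/n^3.\tag{3}$$

**Step 4: bound the direct progress by the stages.** Consider a stage running from time $t_0$ to $t_1$, and an index $j$ of the parity measured in that stage. Split $u_{j-1}(t)=u_{j-1}(t_0)+w_t$.

For the first summand, orthogonality of martingale increments and $O_j^\top O_j=I$ give
$$\sum_{t_0\le t<t_1}\mathbb E|dM_j(t)u_{j-1}(t_0)|^2\le\mathbb E\big|(O_j-M_j(t_0))u_{j-1}(t_0)\big|^2=\mathbb E\big(|u_{j-1}(t_0)|^2-|u_j(t_0)|^2\big).$$
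The differences on the right are nonnegative for every $j$ and telescope. Their sum over the indices of this stage is at most 1.

For the second summand, apply Lemma 9 with $A_t=\mathbb E[dM_j(t)^\top dM_j(t)\mid\mathcal F_t]$. Its hypothesis holds because $R_t\preceq I-M_j(t)^\top M_j(t)$. We obtain
$$\sum_{t_0\le t<t_1}\mathbb E|dM_j(t)w_t|^2\le C\log^2n\;\mathbb E|u_{j-1}(t_1)-u_{j-1}(t_0)|^2.$$
The right side vanishes for $j=1$. For $j>1$, link $j-1$ is not measured in this stage, so every increment of $u_{j-1}$ during the stage is counted in $\mathsf J$.

Summing over indices and stages, and using $|a+b|^2\le2|a|^2+2|b|^2$, gives $\mathsf D\le2s+C\mathsf J\log^2n$. Together with (3), this proves the proposition. □

### B.3 Proof of Theorem 1(a)

**The instance.** Set $\ell+1=18(2r+5)\le126r$ and $p=\lfloor L/(\ell+1)\rfloor$, so that $p(\ell+1)\ge L/2$. Choose $p$ disjoint runs of $\ell+1$ consecutive layers.

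For an arm $x$, write $x_{\rm hub}$ for its hub coordinate. Write $x_{i,j}\in\mathbb R^n$ for its part on layer $j\in\{0,\dots,\ell\}$ of run $i$, and $x_{\rm rest}$ for its remaining coordinates. Draw independent Haar links $O_{i,j}$ for $i\in[p]$ and $j\in[\ell]$. With $\alpha=(p(\ell+1))^{-1/2}$, define
$$Q_R(x)=|x_{\rm rest}|^2+\sum_i\sum_{j\text{ odd}}|x_{i,j}-O_{i,j}x_{i,j-1}|^2,$$
$$Q_D(x)=\sum_i|x_{i,0}-\alpha x_{\rm hub}e_1|^2+\sum_i\sum_{j\ge2\text{ even}}|x_{i,j}-O_{i,j}x_{i,j-1}|^2.$$
Let $x^\top\Theta_mx=-\eta Q_m(x)$, where $\eta=200(\ell+1)^2\varepsilon$. Both matrices are supported on the diagonal and on $G_{n,L}$.

Let $z$ be the vector on the non-hub coordinates with $z_{i,j}=O_{i,j}\cdots O_{i,1}e_1$ and $z_{\rm rest}=0$. Then $|\alpha z|=1$, and both forms vanish at the arm $(1,\alpha z)/\sqrt2$. Thus $\Delta^\star=0$ and $\Delta_m=\eta Q_m$. Since $Q_m\le2$ on the sphere, the instance is admissible when $\varepsilon\le c/r^2$.

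**A good arm predicts the chains.** Write $x=(x_{\rm hub},y)$, changing the sign of $x$ if necessary so that $x_{\rm hub}\ge0$. The links are isometries. Hence $|x_{i,j}-\alpha x_{\rm hub}z_{i,j}|$ is at most the sum of the norms of the $\ell+1$ residuals of run $i$. If $\Delta_R(x)+\Delta_D(x)<2\varepsilon$, Cauchy–Schwarz gives
$$|y-\alpha x_{\rm hub}z|^2\le(\ell+1)^2\big(Q_R(x)+Q_D(x)\big)\le1/100.$$
Because $x_{\rm hub}^2+|y|^2=1$, it follows that $x_{\rm hub}\ge0.65$ and $\langle y,\alpha z\rangle\ge0.55$.

The output of an algorithm that succeeds with probability $0.9$ therefore satisfies $\mathbb E\langle y,\alpha z\rangle\ge0.9\cdot0.55-0.1>1/3$. For any data that determine the output, Cauchy–Schwarz now yields
$$\mathbb E\,\big|\mathbb E[z\mid\mathrm{data}]\big|^2\ge p(\ell+1)/9.\tag{4}$$

**Simulation by a link experiment.** In either modality, the mean of $x$ is a known number plus $2\eta\sum x_{i,j}^\top O_{i,j}x_{i,j-1}$, where the sum runs over links of one parity. Put $\omega_{i,j}=|x_{i,j}||x_{i,j-1}|$. These links use disjoint layers, so $\sum\omega_{i,j}\le1/2$.

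For each such link with $\omega_{i,j}>0$, measure $Z=2\eta x_{i,j}x_{i,j-1}^\top/\sqrt{\omega_{i,j}}$. Multiply the outcomes by $\sqrt{\omega_{i,j}}$ and add them. Adding the known number and independent Gaussian noise then reproduces a reward query exactly. The energy used is $4\eta^2\sum\omega_{i,j}\le2\eta^2$.

A duel is the sign of a difference of means plus standard logistic noise. That noise has the law of $\psi\xi$, where $\xi$ is standard normal and $\psi/2$ is an independent Kolmogorov variable (Andrews & Mallows, 1974). The Kolmogorov distribution function vanishes faster than any power at zero, so $\mathbb E\psi^{-2}<\infty$. Draw $\psi$ and rescale the construction above to observe each of the two means with variance $\psi^2/2$. This simulates the duel with energy at most $8\eta^2/\psi^2$.

An algorithm with $N$ queries and $r$ switches is thus simulated by a link experiment with at most $r+2$ stages and expected energy at most $C\eta^2N$. Apply Proposition 7 to each run, and add 1 for the known vector $z_{i,0}$. With (4),
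$$\frac{p(\ell+1)}9\le p(2r+5)+\frac{C\eta^2N\log^5n}{n^3}.$$
The first term on the right equals $p(\ell+1)/18$. Hence $N\ge cLn^3/(\eta^2\log^5n)$, and $\eta\le Cr^2\varepsilon$ completes the proof. □

### B.4 Proof of Theorem 1(b)

Let $\Theta_D=0$. For each edge $ij$, consider the instance with reward mean $8\varepsilon x_ix_j$. It is admissible and has $\Delta^\star=0$. Success on it requires $\widehat x_i\widehat x_j>1/4$. Every arm satisfies $\sum_{ij\in E}x_i^2x_j^2\le1/2$, so it succeeds for at most 8 edges.

The same inequality bounds the KL divergence from the transcript under $\Theta_R=0$ to the transcript under the instance $ij$. Averaged over edges, this divergence is at most $16N\varepsilon^2/|E|$. Pinsker's and Jensen's inequalities give
$$0.9\le\frac8{|E|}+\sqrt{\frac{8N\varepsilon^2}{|E|}},$$
which proves the claim. □

## C ANALYSIS OF SURVEY-RELAY

### C.1 Statistical Primitives

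**Lemma 10 (Probes).** *On an admissible instance, for either modality and unit vectors $a,b$, there is an unbiased estimate of the normalized form $a^\top\Theta_mb$ that queries only modality $m$. The estimate and its number of queries have sub-exponential tails with absolute constants.*

*Proof.* Under our normalization, $x^\top\Theta_mx$ is the difference between the means of $x$ and $e_1$. Two reward queries estimate it.

For duels, we use inverse binomial sampling (see van Opheusden et al., 2020). The probability $q$ that $x$ beats $e_1$ lies in $[1/4,3/4]$. Let $X$ count the losses before the first win. Then
$$\mathbb E\sum_{i=1}^X\frac1i=\sum_{i\ge1}\frac{(1-q)^i}i=-\log q.$$
Exchanging wins and losses estimates $-\log(1-q)$. The difference of the two estimates is unbiased for $\log(q/(1-q))=x^\top\Theta_Dx$, and both counts are geometric. Polarization with $a\pm b$ gives the bilinear form. □

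We call such an estimate a *probe*. Probes are used in three ways.

**Values.** Averaging $C\Lambda/\beta^2$ probes gives accuracy $\beta/3$ with failure probability at most $e^{-C'\Lambda}$, for any prescribed constant $C'$.

**Survey.** If $\eta\ge1$, take $\widehat\Theta_m=0$. Otherwise average $n_0=\lceil Ck\Lambda/\eta^2\rceil$ probes for each of the at most $vk$ entries. The error matrix is a sum of independent centered terms, with variance parameter $O(k/n_0)$ and sub-exponential scale $O(1/n_0)$. By matrix Bernstein (Tropp, 2012, Theorem 6.2), its norm is at most $C(\sqrt{k\Lambda/n_0}+\Lambda/n_0)\le\eta$ with probability at least $1-\delta/8$. The survey costs $O(vk^2\Lambda/\eta^2)$ probes.

**Products.** Let $|y|\le1$, and let $y_{N[i]}$ be its restriction to $N[i]$. We have $(\Theta_my)_i=e_i^\top\Theta_my_{N[i]}$. Averaging $\lceil C|y_{N[i]}|^2/\sigma^2\rceil$ rescaled probes estimates this coordinate with variance at most $10^{-4}\sigma^2$, independently across $i$. Since $\sum_i|y_{N[i]}|^2\le k$, the estimate needed in (1) costs $O(v+k/\sigma^2)$ probes.

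### C.2 Proof of Lemma 2

The total number of probes is
$$O\big(Tv+T^2vk/(\gamma\eta)\big)=O(vk\Lambda^2/\gamma^2).$$
For the guarantee, let $B=\lambda I-H$ and $\xi_t=\zeta_t+g_t$. The definitions give
$$K\succeq\eta I,\qquad2\eta I\preceq K-B\preceq4\eta I,\qquad B\succeq-3\eta I,\qquad\|K^{-1}B\|\le5.\tag{5}$$
Recursion (1) reads $K(y_{t+1}-2y_t+y_{t-1})+By_t=\xi_t$.

**The energy stays small.** Define
$$W_t=\langle y_{t+1}-y_t,K(y_{t+1}-y_t)\rangle+\langle y_{t+1},By_t\rangle.$$
Then $W_0=0$ and
$$W_t-W_{t-1}=\langle y_{t+1}-y_{t-1},\xi_t\rangle=\langle2y_t-2y_{t-1}-K^{-1}By_t,\xi_t\rangle+\langle\xi_t,K^{-1}\xi_t\rangle.$$
Before the routine stops, the predictable vector $2y_t-2y_{t-1}-K^{-1}By_t$ has norm at most 9. The conditional covariance of $\xi_t$ is at most $2\sigma^2I$. At the last executed step $\tau\le T$, therefore,
$$\mathbb E|W_\tau|\le9\sigma\sqrt{2T}+2\sigma^2Tv/\eta\le\beta/160.$$
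The last inequality uses $\eta\le100\beta v$ and a small constant $c$ in $\sigma^2$. Hence $W_\tau\le\beta/16$ with probability at least $0.9$.

**An exit with small energy is good.** Suppose $|y_{\tau+1}|>1$ and $W_\tau\le\beta/16$. Put $\bar y=(y_{\tau+1}+y_\tau)/2$ and $h=y_{\tau+1}-y_\tau$. By (5),
$$W_\tau=\langle h,(K-B/4)h\rangle+\langle\bar y,B\bar y\rangle\ge\tfrac34\eta|h|^2+\langle\bar y,B\bar y\rangle.$$
If $|\bar y|<1/4$, then $|h|>3/2$ and $W_\tau\ge(27-3)\eta/16>\beta/16$, a contradiction. So $|\bar y|\ge1/4$, and $x=\bar y/|\bar y|$ satisfies $x^\top Bx\le16W_\tau$ whenever $x^\top Bx>0$. In all cases $x^\top Hx\ge\lambda-\beta$.

**The routine exits.** Let the unit vector $u$ maximize $-\langle u,Bu\rangle/\langle u,Ku\rangle$, and call the maximum $\nu$. Testing the top eigenvector of $H$ and using (5) gives $\nu\ge\beta/(4\eta)$. Also $-Bu=\nu Ku$, so $(1+\nu)Ku=(K-B)u$ and $|Ku|\le4\eta$.

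The numbers $a_t=\langle Ku,y_t\rangle$ satisfy
$$a_{t+1}=(2+\nu)a_t-a_{t-1}+\langle u,\xi_t\rangle.$$
Let $\rho\ge1+\sqrt\nu$ be the larger solution of $\rho+1/\rho=2+\nu$. If the routine never exits, then
$$\Big|\sum_{t=1}^T\rho^{T-t}\langle u,g_t+\zeta_t\rangle\Big|=|a_{T+1}-a_T/\rho|\le8\eta.\tag{6}$$

Define this sum on all runs by continuing to draw $g_t$ and setting $\zeta_t=0$ after an exit. Put $S^2=\sum_t\rho^{2(T-t)}$.

The part of the sum due to $g_t$ is $\mathcal N(0,\sigma^2S^2)$. Its absolute value exceeds $\sigma S/10$ with probability at least $0.92$. The part due to $\zeta_t$ has second moment at most $10^{-4}\sigma^2S^2$. Its absolute value is at most $\sigma S/20$ with probability at least $0.96$.

With probability at least $0.88$, the absolute value of the sum therefore exceeds $\sigma\rho^{T-1}/20$. This is larger than $8\eta$ when the constant in $T$ is large, because $\log\rho\ge c\sqrt{\gamma/\eta}$ and $\log(\eta/\sigma)=O(\log(vT))$. On this event (6) fails, so the routine exits.

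The exit and the energy bound hold together with probability at least $0.78$. □

### C.3 Proof of Theorem 3

If $r\le C_0\Lambda^3$, the survey estimates every fused gap to within $2\eta=\gamma/2$, so the plug-in minimizer is correct. It uses one switch, and its $O(vk^2\Lambda/\gamma^2)$ probes are within the stated bound. Assume from now on that $r>C_0\Lambda^3$.

**Finding $x_w$.** To test a level $\lambda$, run $C\Lambda$ independent copies of ESCAPE in lockstep, so that they share their switches. Estimate $x^\top Hx$ to within $\beta$ for every returned vector. Accept the level if some estimate is at least $\lambda-2\beta$, and store that vector.

There will be $O(\Lambda^2)$ tests in total. By Lemma 2 and a union bound, the following hold together with probability at least $1-\delta/2$:

- The survey and all value estimates are accurate.
- Every tested level $\lambda\le\lambda_{\max}(H)-\beta$ is accepted.

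Work on this event. An accepted level supplies a vector of value at least $\lambda-3\beta$.

Bisect the interval $[\lambda_{\max}(\widehat H)-2\eta,\ \lambda_{\max}(\widehat H)+\eta]$ down to length $\beta$, first testing its lower endpoint. The lower endpoint is always an accepted level, and the upper endpoint always exceeds $\lambda_{\max}(H)-\beta$. After $O(\Lambda)$ tests, we have $x_w$ with $x_w^\top Hx_w\ge\lambda_{\max}(H)-5\beta$. Consequently,
$$w\Delta_R(x_w)+(1-w)\Delta_D(x_w)\le\Delta^\star+5\beta.\tag{7}$$

**Balancing the gaps.** The estimated values of $x_1$ and $x_0$ give the two optimal values to within $6\beta$. We can therefore estimate $f=\Delta_R-\Delta_D$ at any $x_w$ by some $\widehat f$ with error at most $14\beta$.

If $\widehat f(x_0)\le0$, return $x_0$, whose fused gap is at most $19\beta$. Likewise, return $x_1$ if $\widehat f(x_1)\ge0$.

Otherwise, $O(\Lambda)$ bisection steps find $w<w'\le w+\beta$ with $\widehat f(x_w)>0\ge\widehat f(x_{w'})$. Since $|f|\le1$, both vectors satisfy (7) at weight $w$, with $6\beta$ in place of $5\beta$. Take the convex combination of their gap pairs $(\Delta_R,\Delta_D)$ under which $\widehat f$ averages to zero. Its two coordinates differ by at most $14\beta$, so each is at most $\Delta^\star+20\beta$.

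**Returning one arm.** Brickman's theorem (1961) states that the image of a real unit sphere under a pair of quadratic forms is convex whenever the ambient dimension is at least three. Any three-dimensional subspace containing $x_w$ and $x_{w'}$ therefore contains a unit vector with exactly this gap pair.

Estimate both restricted $3\times3$ forms to within $\beta$ in operator norm. All fused gaps on the subspace are then known to within $7\beta$. The returned arm satisfies $\Delta(\widehat x)\le\Delta^\star+34\beta\le\Delta^\star+\gamma$.

**Switches and queries.** Each test takes $O(T)$ switches. The total is $O(\Lambda^3\sqrt{\eta/\gamma})$, which is at most $r$ when $C_0$ is large.

The tests and the merge use $O(vk\Lambda^5/\gamma^2)$ probes. The survey uses
$$O\Big(\frac{vk^2\Lambda}{\eta^2}\Big)=O\Big(\frac{vk\Lambda}{\gamma^2}+\frac{vk^2\Lambda^{13}}{r^4\gamma^2}\Big)$$
probes. These bounds hold on every run.

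In both ranges of $r$, Lemma 10 shows that the number of queries is at most a constant multiple of the probe bound, with probability at least $1-\delta/2$. Stopping with an arbitrary arm at that budget makes the query bound deterministic, and the total failure probability is at most $\delta$. □
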